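# The exact error rate and the optimal regularizer for spectral clustering under the mixed membership stochastic block model

Claude

*Autonomous unpublished manuscript*

## Abstract

Qing and Wang (2021) bounded the node-wise errors of two regularized spectral methods, SRSC and CRSC, under the mixed membership stochastic block model. Their bounds decrease with the regularizer $\tau$, which suggests taking $\tau$ as large as the maximum degree. We first reduce their SRSC bound by a factor of order at least $KR^{3/2}$, where $K$ is the number of communities and $R$ is the ratio of the extreme regularized degrees. No assumption is added. For balanced memberships and an arbitrary connectivity matrix, we then find the exact order of the SRSC error at every admissible $\tau$. It is $r_\tau\sqrt{\log n}$ for an explicit $r_\tau$, and the lower bound also holds for CRSC. The function $r_\tau$ is nondecreasing, so the best regularizer is the smallest one that separates the signal eigenvalues from the noise. A data-driven rule attains the corresponding oracle rate. In one example, the usual choice of $\tau$ loses a power of $n$. In another, $\tau=0$, $\tau\asymp\log n$ and the average degree are all inconsistent, while the rule converges polynomially fast.

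## 1 Introduction

A node of a network often belongs to several communities. The mixed membership stochastic block (MMSB) model of Airoldi et al. (2008) gives each node a probability vector over $K$ communities, and the task is to estimate these vectors from one graph.

Spectral methods use the fact that the rows of the population eigenvector matrix lie in a simplex or a cone. Node-wise bounds for the adjacency matrix were proved by Mao et al. (2018, 2021) and Jin et al. (2024). Jin and Ke (2017) gave a minimax lower bound. Ke and Wang (2022) used a Laplacian regularized at the average degree and obtained the minimax rate, up to a logarithm, under severe degree heterogeneity. For a balanced MMSB model with fixed $K$, these upper bounds are $(n\rho\tilde\lambda^2)^{-1/2}$ up to logarithms. Here $\rho$ is the sparsity and $\tilde\lambda$ is the least singular value of the normalized connectivity matrix.

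Regularization goes back to Chaudhuri et al. (2012) and Amini et al. (2013). Qin and Rohe (2013) recommended the average degree. Joseph and Yu (2016) selected $\tau$ by minimizing an estimated ratio of noise to eigengap, and left the gain from intermediate values as an open question. Dall'Amico et al. (2020) used the Bethe–Hessian to argue for a small regularizer in sparse models without mixed memberships. Sarkar and Bickel (2015), Tang and Priebe (2018), Fan et al. (2025) and Park and Hao (2026) described the fluctuations of normalized embeddings. To our knowledge, matching upper and lower bounds for the membership error as a function of $\tau$ have not been obtained.

Our starting point is Theorem 5.9 of Qing and Wang (2021). It concerns Simplex Regularized Spectral Clustering (SRSC) and Cone Regularized Spectral Clustering (CRSC). In the notation of Section 2, it bounds the node-wise $l_2$ error of SRSC, with probability $1-o(n^{-3})$, by a multiple of
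$$
\mathfrak b=R^3K^2\kappa^{3/2}\sqrt{\frac{\log n}{m\rho\tilde\lambda^2}},\qquad R=\frac{\tau+\delta_{\max}}{\tau+\delta_{\min}}. \tag{1}
$$
The bound for CRSC is larger. Since $R$ decreases in $\tau$, that paper identifies $\tau\asymp\rho n$ as the theoretical optimum. We make four contributions.

- We prove an upper bound for the unchanged SRSC algorithm that allows growing $K$ and unbalanced communities (Theorem 5.3). Whenever (1) is informative, our bound is smaller by a factor of order at least $KR^{3/2}$, and it holds in the stronger $l_1$ norm (Corollary 5.4).
- For balanced memberships, we prove matching upper and lower bounds for each model and each admissible $\tau$ (Theorem 5.6). The constants depend neither on the degree ratio nor on the conditioning of the connectivity matrix.
- We show that this exact rate is nondecreasing in $\tau$, and we give a data-driven $\tau$ that attains the best admissible rate (Theorem 5.7).
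- We give examples in which the standard regularizers are polynomially suboptimal or inconsistent (Section 6).

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{2\to\infty}$ is the largest row norm, and $'$ denotes transposition. The eigenvalue of $X$ with the $k$-th largest magnitude is $\lambda_k(X)$. We write $\preceq$ for the positive semidefinite order, $x_+$ for the entrywise positive part, $e_k$ for a coordinate vector, and $\mathbf 1$ for a vector of ones. Positive constants $c,C$ may change from line to line. They are absolute, except that under Condition (B1) below they may depend on $c_0$. We assume $n\ge3$ and $K\ge2$, and set $\ell=K+\log n$.

## 2 Mixed Membership Stochastic Block Model

Let $\Pi\in\mathbb R^{n\times K}$ have rows $\pi_i'$, where each $\pi_i$ is a probability vector. Node $i$ is *pure* if $\pi_i=e_k$ for some $k$. Let $P=\rho\tilde P$, where $0<\rho\le1$ and $\tilde P$ is symmetric and nonnegative with largest entry 1. Put $\Omega=\Pi P\Pi'$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A(i,j)$, $i<j$, are independent Bernoulli$(\Omega(i,j))$ variables. The number $K$ is known, and the usual identifiability conditions are always in force:

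- (I1) $P$ is invertible.
- (I2) Every community contains a pure node.

Write $N=A-\Omega$, with rows $N_i'$. Let $d_i=\sum_jA(i,j)$ and $\delta_i=\sum_j\Omega(i,j)$, and set
$$
m=\lambda_K(\Pi'\Pi),\qquad \kappa=\lambda_1(\Pi'\Pi)/m,\qquad \tilde\lambda=|\lambda_K(\tilde P)|.
$$
We have $\delta_j=\sum_kn_k(P\pi_j)(k)$ with $n_k=\sum_i\pi_i(k)\in[m,n]$. Every column of $P$ has sum at least $\rho\tilde\lambda$, and $n/K\le\|\Pi\|^2\le n$. Therefore
$$
\frac{\delta_j}n\le\max_k(P\pi_j)(k)=\max_i\Omega(i,j)\le\frac{\delta_j}m,\qquad \delta_{\min}\ge m\rho\tilde\lambda,\qquad \frac nm\le K\kappa. \tag{2}
$$
Since $\delta_j$ is linear in $\pi_j$, its extremes $\delta_{\min}$ and $\delta_{\max}$ are attained at pure nodes.

## 3 Methodologies

Let $D=\mathrm{diag}(d_i)$ and $\mathscr D=\mathrm{diag}(\delta_i)$. For $\tau\ge0$, put $D_\tau=D+\tau I$, $\mathscr D_\tau=\mathscr D+\tau I$, and
$$
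L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2},\qquad \mathscr L_\tau=\mathscr D_\tau^{-1/2}\Omega\mathscr D_\tau^{-1/2}.
$$
The signal level and the noise level are
$$
\lambda_\tau=|\lambda_K(\mathscr L_\tau)|\le1,\qquad \nu_\tau=\max_j\frac{\sqrt{\delta_j}+\ell}{\delta_j+\tau}.
$$

### 3.1 The ideal weighted regression

Suppose that an oracle knows $P$ and the design matrix $\Pi$. It can estimate $\pi_i$ by regressing row $i$ of $A$ on $\Pi P$ with weights $1/(\delta_j+\tau)$. The resulting estimate of $\Pi$ is $AQ_\tau$, where
$$
G=\Pi'\mathscr D_\tau^{-1}\Pi,\qquad Q_\tau=\mathscr D_\tau^{-1}\Pi G^{-1}P^{-1}.
$$
Since $\Omega Q_\tau=\Pi$, its error is $NQ_\tau$. We measure the size of this error by
$$
r_\tau=\big\|n^{-1}Q_\tau'\mathscr DQ_\tau\big\|^{1/2}. \tag{3}
$$
We will show that SRSC has the same rate as this oracle. The next lemma is the classical monotonicity of a ridge path, applied to $Q_\tau$.

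**Lemma 3.1.** *The matrix $Q_\tau'\mathscr DQ_\tau$ is nondecreasing in $\tau$ in the order $\preceq$. In particular, $r_\tau$ is nondecreasing. Moreover, $r_\tau\le(m\rho\tilde\lambda^2)^{-1/2}$ for all $\tau$.*

### 3.2 The algorithms

**Algorithm 1** (SRSC and CRSC; Qing and Wang, 2021). Input: $A,K,\tau$.

1. Compute the matrix $\hat V$ of $K$ leading orthonormal eigenvectors of $L_\tau$, and put $X=D_\tau^{1/2}\hat V$.
2. Select a set $\hat{\mathcal I}$ of $K$ nodes.
   - SRSC applies successive projection (SP) to $X$. That is, $K$ times it selects a longest row and projects all rows onto the orthogonal complement of that row.
   - CRSC applies SVM-cone (Mao et al., 2018) to the normalized rows of $\hat V$.
3. Take the positive part of $\hat VX(\hat{\mathcal I},:)^{-1}$ and scale each row to sum to one.

The original third step of CRSC uses $\hat V(\Lambda\hat V(\hat{\mathcal I},:))^{-1}\Lambda D_\tau^{-1/2}(\hat{\mathcal I},\hat{\mathcal I})$, where the diagonal matrix $\Lambda$ normalizes the selected rows. This equals the matrix in step 3.

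We denote the output of SRSC by $\hat\Pi_\tau$. The loss is
$$
\mathrm{Err}(\hat\Pi)=\min_{\mathcal P}\max_i\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,
$$
where $\mathcal P$ ranges over permutation matrices. We set $\mathrm{Err}=2$ if a step of the algorithm is undefined.

**Algorithm 2** (choice of the regularizer). Input: $A,K$ and a threshold $M$.

1. For each $\tau\in\{0,1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$ with $D_\tau$ invertible, compute $\hat\nu_\tau=\max_j(\sqrt{d_j}+\ell)/(d_j+\tau)$.
2. Let $\hat\tau$ be the smallest of these values with $|\lambda_K(L_\tau)|\ge M\hat\nu_\tau$. If there is none, take the largest grid value.
3. Return $\hat\Pi_{\hat\tau}$.

## 4 An equivalent form

Let $B$ be any invertible $K\times K$ matrix, and let $Y=XB^{-1}$ have rows $y_i'$. Then $\hat VX(\hat{\mathcal I},:)^{-1}=D_\tau^{-1/2}YY(\hat{\mathcal I},:)^{-1}$. Positive row factors disappear in step 3. Hence, for $\hat{\mathcal I}=\{i_1,\dots,i_K\}$, both algorithms return
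$$
\hat\pi_i=\frac{(z_i)_+}{\|(z_i)_+\|_1},\qquad\text{where } y_i=\sum_kz_i(k)\,y_{i_k}. \tag{4}
$$
We will choose $B$ so that $Y$ is close to $\Pi$. All errors can then be measured directly in membership coordinates.

## 5 Main Results

Let $q_j'$ be the rows of $Q_\tau$, and let $H=\Pi G^{-1}\Pi'\mathscr D_\tau^{-1}$ be the hat matrix of the ideal regression. Define two variants of $r_\tau$:
$$
\sigma_\tau=\max_i\Big\|\sum_j\Omega(i,j)q_jq_j'\Big\|^{1/2},\qquad
\bar\sigma_\tau=\max\Big\{\sqrt{n/m}\;r_\tau,\ \|\mathscr D^{1/2}Q_\tau\|_{2\to\infty}\Big\}.
$$
Averaging over $i$ and using (2) gives $r_\tau\le\sigma_\tau\le\bar\sigma_\tau$. Define also a leverage parameter and a scale-free condition number:
$$
\chi_\tau^2=n\max\Big\{\frac{\|H\|^2}m,\ \max_iH(i,i)\Big\},\qquad
\omega_\tau=\min\{\omega:\mathrm{diag}(G^{-1})\preceq\omega G^{-1}\}.
$$
The small parameter of the analysis is
$$
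\eta_\tau=\chi_\tau^2\,\frac{\nu_\tau}{\lambda_\tau}+\chi_\tau\sqrt{\frac{\ell}{\delta_{\min}}}.
$$

### 5.1 Performance guarantees for SRSC

The first lemma identifies the spectral embedding with the ideal regression.

**Lemma 5.1** (Row-wise expansion). *Fix $\tau\ge0$ with $\eta_\tau\le c$. With probability at least $1-Cn^{-4}$, there is a matrix $B$ with $G^{-1}/9\preceq BB'\preceq4G^{-1}$ such that $Y=XB^{-1}$ satisfies*
$$
\|Y-\Pi-NQ_\tau\|_{2\to\infty}\le C\sqrt\ell\,\eta_\tau\bar\sigma_\tau,\qquad
\|NQ_\tau\|_{2\to\infty}\le C\sqrt\ell\,(\sigma_\tau+\eta_\tau\bar\sigma_\tau).
$$

The standard guarantee for SP (Gillis and Vavasis, 2014) involves the squared conditioning of the vertex matrix. This is unavoidable for general Euclidean noise (Barbarino and Gillis, 2024). When the noise is small in membership coordinates, the lengths of the vertices do not matter.

**Lemma 5.2.** *Let $B$ be invertible with $\mathrm{diag}(BB')\preceq\omega BB'$. Suppose that $\max_i\|y_i-\pi_i\|_1\le\varepsilon$ and that $\zeta:=257\omega\varepsilon\le1/(4\sqrt K)$. Then the indices selected by SP from the vectors $B'y_i$ can be labelled so that $\|y_{i_k}-e_k\|_1\le\zeta$ for all $k$. With these labels, (4) satisfies $\max_i\|\hat\pi_i-\pi_i\|_1\le6\zeta$.*

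**Theorem 5.3.** *Fix $\tau\ge0$ and put $\epsilon_\tau=\omega_\tau\sqrt{K\ell}\,(\sigma_\tau+\eta_\tau\bar\sigma_\tau)$. If $\eta_\tau\le c$ and $\sqrt K\epsilon_\tau\le c$, then with probability at least $1-Cn^{-4}$,*
$$
\mathrm{Err}(\hat\Pi_\tau)\le C\epsilon_\tau .
$$

**Corollary 5.4.** *If the quantity in (1) satisfies $\mathfrak b\le c$, then with probability at least $1-Cn^{-4}$,*
$$
\mathrm{Err}(\hat\Pi_\tau)\le C(R\kappa)^{3/2}\sqrt{\frac{K(K+\log n)}{m\rho\tilde\lambda^2}}
=C\,\mathfrak b\,\frac{\sqrt{1+K/\log n}}{(RK)^{3/2}}.
$$

**Remark** (Comparison with earlier upper bounds). A bound of order $\mathfrak b$ is trivial when $\mathfrak b>c$, so the corollary implies (1) in all cases. For bounded $R$ and $\kappa$, it gives $K\sqrt{(K+\log n)/(n\rho\tilde\lambda^2)}$. The corresponding $l_1$ rate in Theorem 3.2 of Ke and Wang (2022) is $K^{3/2}\sqrt{\log n/(n\rho\tilde\lambda^2)}$, although their signal requirement is weaker when $K$ grows.

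### 5.2 The exact rate and the optimal regularizer

Fix $c_0\in(0,1)$ and consider two conditions.

- **(B1)** For every node $i$, $\ \sum_{j:\ c_0\le\delta_j/\delta_i\le1/c_0}\pi_j\pi_j'\succeq c_0n\,\pi_i\pi_i'$.
- **(B2)** $\rho\le1-c_0$, and at least $n^{c_0}$ nodes satisfy $\min_k\pi_i(k)\ge c_0$.

Condition (B1) says that no node is an outlier among the nodes of comparable degree. It holds in the usual balanced setting, where $m\ge c_0n$ and $\delta_{\min}\ge c_0\delta_{\max}$. It also holds for **every** $P$ if each membership vector that occurs is shared by $c_0n$ nodes. Condition (B2) is used only for the lower bound. Some mixed nodes are needed there, because the truncation in (4) can remove the error at pure nodes.

**Lemma 5.5.** *We always have $\chi_\tau^2\le RK\kappa$ and $\omega_\tau\le R\kappa$. Under (B1), the quantities $K$, $n/m$, $\chi_\tau$, $\omega_\tau$ and $\bar\sigma_\tau/r_\tau$ are at most $C$, and $r_\tau\ge c\,\delta_{\min}^{-1/2}$.*

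Call $\tau$ **$M$-admissible** if
$$
\lambda_\tau\ge M\nu_\tau\qquad\text{and}\qquad r_\tau\sqrt{\log n}\le1/M.
$$
The first inequality separates the signal eigenvalues from the noise. The second says that the rate is small.

**Theorem 5.6** (Exact rate). *Assume (B1). There is $M_0=M_0(c_0)$ such that, for each $M_0$-admissible $\tau$, the following hold with probability at least $1-Cn^{-4}$.*

*(a) $\mathrm{Err}(\hat\Pi_\tau)\le Cr_\tau\sqrt{\log n}$.*

*(b) If (B2) also holds, then every choice of $\hat{\mathcal I}$ in step 2 of Algorithm 1 gives $\mathrm{Err}\ge cr_\tau\sqrt{\log n}$. In particular, this applies to SRSC and CRSC.*

Together with Lemma 3.1, the theorem shows that increasing an admissible regularizer to another admissible value never improves the order of the error. The smallest admissible value can be imitated from the data.

**Theorem 5.7** (Oracle rate). *Assume (B1). There is $M_1=M_1(c_0)$ such that, for every $M\ge M_1$, Algorithm 2 satisfies*
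$$
\mathrm{Err}(\hat\Pi_{\hat\tau})\le C\sqrt{\log n}\,\inf\{r_\tau:\ \tau\in[0,\infty)\text{ is }20M\text{-admissible}\}
$$
*with probability at least $1-Cn^{-3}$. The constant $C$ does not depend on $M$.*

If $c_0$ is unknown, one may take $M=\log\log n$ for large $n$.

**Remark** (Comparison of hypotheses). Qing and Wang assume $\rho n/\log n\to\infty$ and $\lambda_\tau\ge M'\sqrt{\rho n\log n}/(\tau+\delta_{\min})$ for a constant $M'$. We have $\nu_\tau\le(\sqrt{\rho n}+\ell)/(\tau+\delta_{\min})$. Identity (5) below gives $r_\tau\le\sqrt{\rho n}/((\tau+\delta_{\min})\lambda_\tau)$. Under (B1), every $\tau$ that they allow is therefore $cM'$-admissible. By Lemmas 3.1 and 5.5, the bound in Theorem 5.6(a) is at most $C\sqrt{\log n/(n\rho\tilde\lambda^2)}$, with no factor of $R$.

## 6 Evaluation on two synthetic models

The claims in this section are proved in Appendix D. We take $n$ large and divisible by 3, and run Algorithm 2 with a fixed large $M$.

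**Example 1: regularization changes the rate.** Let $n/3$ nodes have each of the memberships $(1,0)$, $(0,1)$ and $(1/2,1/2)$. Let
$$
P=\frac1n\begin{pmatrix}a&b\\ b&2b\end{pmatrix},\qquad \log^2n\le b\le a/2,\quad a\le n/2.
$$
With probability at least $1-Cn^{-4}$,
$$
\mathrm{Err}(\hat\Pi_\tau)\asymp\sqrt{\log n}\,\Big(\frac1{\sqrt b}+\frac{\min(\tau,a)}{b\sqrt a}\Big),
$$
provided that the right side is below a small constant. For $a=n^{3/4}$ and $b=n^{1/2}$, this gives the following rates.

| Regularizer | Error of SRSC |
|---|---|
| $\tau\le n^{5/8}$ | $\asymp n^{-1/4}\sqrt{\log n}$ |
| $\hat\tau$ | $O(n^{-1/4}\sqrt{\log n})$ |
| $\tau\asymp\rho n$, the order of the average degree | $\asymp n^{-1/8}\sqrt{\log n}$ |

Thus $\tau\asymp\rho n$ is not optimal. In this model the classical rate $\sqrt{\log n/(n\rho\tilde\lambda^2)}$ is of order $\sqrt{a\log n}/b$, which is uninformative for $b\le\sqrt a$. Algorithm 2 still has error $O(\sqrt{\log n/b})$ in that range.

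**Example 2: only intermediate regularizers work.** Take three communities of $n/3$ pure nodes, with
$$
P=\frac1n\begin{pmatrix}a&(1-\gamma)a&0\\(1-\gamma)a&a&0\\0&0&b\end{pmatrix},\qquad a=n^{4/5},\quad b=n^{1/5},\quad\gamma=n^{-1/5}.
$$
For each $\tau\in[Cn^{3/10},cn^{3/5}]$, and for $\hat\tau$, SRSC has error $O(n^{-1/10}\sqrt{\log n})$ with probability at least $1-Cn^{-3}$. With the same probability, SRSC and CRSC both have error at least 1 for all $\tau\le cn^{3/10}$ and all $\tau\ge Cn^{3/5}$.

The admissible window is therefore sharp up to constants in this example. The choices $0$, $\log n$, $\rho n$ and the average degree all fail. If an irreducible $P$ is wanted, the zeros can be replaced by $n^{-7}$, which changes the law of $A$ by at most $n^{-5}$ in total variation.

## 7 Discussion

The regularizer has two effects. It controls whether the signal eigenvalues stand out from the noise, and it sets the weights of an implicit regression. The second effect always favours a smaller $\tau$, which explains Algorithm 2.

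The results have the following limits. The lower bound concerns Algorithm 1 and is not a bound over all estimators. Theorem 5.7 compares $\hat\tau$ with admissible regularizers, and the necessity of admissibility is proved only in Example 2. We give no new upper bound for the SVM-cone step; Theorem 5.6 shows that, under its conditions, CRSC cannot have a better rate than SRSC. Finally, our hypotheses force $\delta_{\min}\ge C\log n$, as does the requirement $\mathfrak b\le c$.

---

# SUPPLEMENTARY MATERIAL

When $\tau$ is fixed, we omit it from $Q,\lambda,\nu,r,\sigma,\bar\sigma,\chi,\omega,\eta$. Put
$$
\mathscr W=\mathscr D_\tau^{-1},\quad W=D_\tau^{-1},\quad S=\mathscr D\mathscr W\preceq I,\quad U=\mathscr W^{1/2}\Pi G^{-1/2},\quad h=\|\mathscr D^{1/2}\mathscr W\|,\quad\beta=\sqrt{n/m}.
$$
Then $U'U=I$ and $\mathscr L_\tau=UG^{1/2}PG^{1/2}U'$. With $^+$ denoting the pseudoinverse,
$$
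J:=QPQ'=\mathscr W^{1/2}\mathscr L_\tau^{+}\mathscr W^{1/2},\qquad J\Pi=Q,\qquad H=\Pi(QP)'=\mathscr W^{-1/2}UU'\mathscr W^{1/2}. \tag{5}
$$
In particular, $H(i,i)=\|U(i,:)\|^2$ and $\|H\|\ge1$. Hence $1\le\beta\le\chi$.

## A Properties of the ideal regression

### A.1 Proof of Lemma 3.1

Fix $x$. The vector $u_\tau=Q_\tau x$ minimizes $u'\mathscr Du+\tau\|u\|^2$ subject to $\Omega u=\Pi x$. Indeed, it is feasible, feasible vectors differ by elements of $\ker\Pi'$, and $\mathscr D_\tau u_\tau$ lies in the column space of $\Pi$.

Let $s<t$. Adding the two optimality inequalities gives $\|u_t\|\le\|u_s\|$. Consequently
$$
u_s'\mathscr Du_s\le u_t'\mathscr Du_t+s(\|u_t\|^2-\|u_s\|^2)\le u_t'\mathscr Du_t.
$$
For the last claim, use $\delta_{\max}\le\rho n$ together with
$$
\mathscr D^{1/2}Q=S^{1/2}UG^{-1/2}P^{-1},\qquad\|S\|=\frac{\delta_{\max}}{\tau+\delta_{\max}},\qquad\|G^{-1}\|\le\frac{\tau+\delta_{\max}}m. \tag{6}
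$$
∎

### A.2 Proof of Lemma 5.5

By (5) and (6), $\|H\|^2\le R$ and $H(i,i)\le R/m$. Thus $\chi^2\le Rn/m\le RK\kappa$. Also $\omega\le\|G\|\|G^{-1}\|\le R\kappa$.

Now assume (B1). At a pure node it gives $\Pi'\Pi\succeq c_0ne_ke_k'$. Since $\mathrm{tr}(\Pi'\Pi)\le n$, we get $K\le1/c_0$. Averaging over $k$ gives $m\ge c_0^2n$.

Let $w_k$ be the value of $1/(\tau+\delta_i)$ at a pure node of community $k$, and put $\Lambda=\mathrm{diag}(w_k)$. Since $\tau+\delta_j=\sum_k\pi_j(k)/w_k$, the vector $\alpha_j=\Lambda^{-1}\pi_j/(\tau+\delta_j)$ is a probability vector. The inequality $\pi_j\pi_j'\preceq\mathrm{diag}(\pi_j)$ then gives $G\preceq n\Lambda$. Condition (B1) gives $G\succeq c_0^2nw_ke_ke_k'$ for each $k$, so $G\succeq c_0^3n\Lambda$. Therefore $\omega\le c_0^{-3}$.

The matrix $\bar G=\Lambda^{-1}G/n=n^{-1}\sum_j\alpha_j\pi_j'$ has entries in $[0,1]$ and determinant at least $c_0^{3K}$. By Cramer's rule, its inverse has bounded entries. Hence $|H(i,j)|=|\pi_i'\bar G^{-1}\alpha_j|/n\le C/n$, and $\chi\le C$.

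Evaluating (B1) at the vector $G^{-1}P^{-1}x$ gives
$$
\delta_i(q_i'x)^2\le c_0^{-4}n^{-1}\sum_j\delta_j(q_j'x)^2.
$$
Thus $\bar\sigma\le Cr$.

Finally, let $i$ be pure in community $k$. Then $x(k)=(\Omega Qx)(i)$, and the Cauchy–Schwarz inequality gives
$$
x(k)^2\le\delta_i\sum_j\Omega(i,j)(q_j'x)^2. \tag{7}
$$
Taking $\delta_i=\delta_{\min}$ and $x=e_k$ yields $\delta_{\min}^{-1/2}\le\sigma\le Cr$. ∎

## B The row-wise expansion

We expand the eigenvectors in a Neumann series, as in Eldridge et al. (2018) and Cape et al. (2019). We bound its terms by the leave-one-out method of Abbe et al. (2020), which Ke and Wang (2022) adapted to Laplacians. To avoid losing powers of $R$, we carry out both steps in the norm
$$
\|u\|_*=\max\{m^{-1/2}\|\mathscr D^{1/2}u\|,\ \|\mathscr D^{1/2}u\|_\infty\}.
$$
For a matrix $\Gamma$ with $n$ rows, put $\|\Gamma\|_*=\max_{\|x\|=1}\|\Gamma x\|_*$. Then $\|Q\|_*=\bar\sigma$.

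Since $h\le\min(\nu,\delta_{\min}^{-1/2})$ and $\lambda\le1$, we have
$$
\max\big\{\chi h\sqrt\ell,\ \chi^2h,\ \chi^2\nu/\lambda,\ \sqrt{\ell/\delta_{\min}}\big\}\le\eta,\qquad \ell\|\mathscr W\|\le\nu. \tag{8}
$$

### B.1 Concentration

Suppose that $\delta_{\min}\ge C\ell$ for a sufficiently large $C$. Let $g$ be independent of $N_i$. By Bernstein's inequality and (2), with probability at least $1-2e^{-10\ell}$,
$$
\begin{aligned}
|N_i'g|&\le C\Big(\ell\sum_j\Omega(i,j)g(j)^2\Big)^{1/2}+C\ell\|g\|_\infty\\
&\le C\sqrt{\ell/m}\,\|\mathscr D^{1/2}g\|+C\ell\|g\|_\infty\ \le\ C\sqrt\ell\,\|g\|_*.
\end{aligned}\tag{9}
$$
The deterministic diagonal term of $N$ is absorbed in $C\ell\|g\|_\infty$.

Let $\mathcal E$ be the event that
$$
|d_j-\delta_j|+1\le C\sqrt{\ell\delta_j}\le\delta_j/2\ \text{ for all }j,\qquad\|N\mathscr D^{-1/2}\|\le C\beta.
$$
This event does not depend on $\tau$, and $\mathbb P(\mathcal E)\ge1-Cn^{-4}$. The first part follows from the first line of (9) with $g=\mathbf 1$.

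For the second part we use Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016). They state that a symmetric $n\times n$ matrix $Z$ with independent centred upper entries, bounded by $a$ and with row sums of variances at most $v^2$, satisfies
$$
\mathbb P(\|Z\|>Cv+t)\le ne^{-t^2/(Ca^2)}.
$$
Apply this to the symmetric dilations of the two strict triangular parts of $N\mathscr D^{-1/2}$. By (2), we may take $v=\beta$, $a=\delta_{\min}^{-1/2}$ and $t=1$. The diagonal part has norm at most 1.

On $\mathcal E$ we have $\frac23\mathscr W\preceq W\preceq2\mathscr W$. The symmetric matrix $W^{1/2}NW^{1/2}$ is similar to $NW$. With Weyl's inequality, this gives for all $\tau$
$$
\|W^{1/2}NW^{1/2}\|\le\|NW\|\le C\beta h,\qquad
\tfrac23\lambda-C\beta h\le|\lambda_K(L_\tau)|\le2\lambda+C\beta h. \tag{10}
$$
Also, for every $u$ and every $p\ge1$,
$$
\|(NW)^p\mathscr D_\tau u\|\le C\sqrt n\,(C\beta h)^{p-1}\|u\|_*. \tag{11}
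$$

### B.2 Powers of the noise

**Lemma B.1.** *Let $\eta\le c$. With probability at least $1-Cn^{-4}$, for all $u$ in the column space of $Q$ and all $p\ge1$,*
$$
\|Nu\|_\infty\le C\sqrt\ell\,\|u\|_*,\qquad\|NW\mathscr D_\tau u-Nu\|_\infty\le C\eta\sqrt\ell\,\|u\|_*,
$$
$$
\|(NW)^p\mathscr D_\tau u\|_\infty\le C\sqrt\ell\,(C\beta\nu)^{p-1}\|u\|_*.
$$

*Proof.* By linearity, it suffices to treat a $1/2$-net of the $\|\cdot\|_*$-unit ball of this space, which has at most $5^K$ points. For $p>n$ the last claim follows from (11), because $\sqrt n\le2^{p-1}$. Fix a net point $u$ and define
$$
g_0=W\mathscr D_\tau u,\qquad f_p=Ng_{p-1},\qquad g_p=Wf_p\quad(p\ge1).
$$

Fix $i$. Let $\tilde N$ be $N$ with row and column $i$ set to zero. Put $\tilde D=\mathscr D+\mathrm{diag}(\tilde N\mathbf 1)$ and $\tilde W=(\tilde D+\tau I)^{+}$. Define $\tilde g_p$ by the same recursion, using $\tilde N$ and $\tilde W$. These vectors are independent of $N_i$. They satisfy $\tilde g_0(i)=u(i)$, and $\tilde g_p(i)=0$ for $p\ge1$.

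By a union bound, we may assume that $\mathcal E$ holds and that (9) holds for $g=u$, $g=\tilde g_0-u$ and $g=\tilde g_p$, for all $i$, all $p\le n$ and all net points. This already proves the first claim.

On $\mathcal E$ we have $\tilde W\preceq2\mathscr W$ and $\|\tilde N\mathscr D^{-1/2}\|\le C\beta$. Hence
$$
\|N\tilde W\|\le C\beta h,\quad\|\tilde g_0\|_*\le2,\quad\|\tilde g_0-u\|_*\le C\eta,\quad\|\mathscr D^{1/2}\tilde g_p\|\le2\sqrt m\,(C\beta h)^p. \tag{12}
$$
Put $t_p=(\tilde D+\tau I)(g_p-\tilde g_p)$. Subtracting the two recursions gives $t_0=-(D-\tilde D)g_0$ and, for $p\ge1$,
$$
\begin{aligned}
t_p&=N\tilde Wt_{p-1}+(N-\tilde N)\tilde g_{p-1}-(D-\tilde D)g_p,\\
f_p(i)&=N_i'\tilde g_{p-1}+N_i'\tilde Wt_{p-1}.
\end{aligned}\tag{13}
$$

The diagonal of $D-\tilde D$ equals $d_i-\delta_i$ at $i$, and $N(i,j)$ at $j\ne i$. Thus, for any $g$,
$$
\|(D-\tilde D)g\|\le C(\sqrt\ell+\beta)\|\mathscr D^{1/2}g\|_\infty.
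$$
By (8), it follows that
$$
\|N\tilde Wt_0\|\le C\beta h(\sqrt\ell+\beta)\le C\eta,\qquad\|(D-\tilde D)g_p\|\le C\|f_p\|_\infty\quad(p\ge1).
$$
Moreover, $\|N_i\|^2\le d_i+\delta_i\le3\delta_i$ and $\sqrt{\delta_i}\,|u(i)|\le1$. Therefore
$$
\|(N-\tilde N)\tilde g_0\|\le|N_i'\tilde g_0|+\sqrt3,\qquad\|(N-\tilde N)\tilde g_p\|=|N_i'\tilde g_p|\quad(p\ge1).
$$

Now (9), (12) and (13) give
$$
|f_1(i)-N_i'u|\le|N_i'(\tilde g_0-u)|+C\eta\le C\eta\sqrt\ell,
$$
which is the second claim. They also give $F_1\le C\sqrt\ell$, where $F_p=\|f_p\|_\infty+\max_i\|t_p\|$.

For $p\ge1$, the identity $\tilde g_p=Wf_p-\tilde Wt_p$ gives $\ell\|\tilde g_p\|_\infty\le2\nu F_p$. The middle bound in (9) then yields
$$
|N_i'\tilde g_p|\le C\sqrt\ell\,(C\beta h)^p+C\nu F_p.
$$
Substitute this in (13), first for $f_{p+1}$ and then for $t_{p+1}$. We obtain
$$
F_{p+1}\le C\sqrt\ell\,(C\beta h)^p+C\beta\nu F_p.
$$
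Induction gives the last claim. ∎

### B.3 Proof of Lemma 5.1

We work on $\mathcal E$ and on the event of Lemma B.1.

*Step 1: choice of $B$.* Let $\hat E$ be the diagonal matrix of the $K$ leading eigenvalues of $L_\tau$. By (8) and (10), $\|\hat E^{-1}\|\le2/\lambda$. The eigenvector equation reads $AWX=X\hat E$, so
$$
X=\Pi B+NWX\hat E^{-1},\qquad B:=P\Pi'WX\hat E^{-1}.
$$
The matrix $W^{1/2}\Pi B=\hat V-W^{1/2}NW^{1/2}\hat V\hat E^{-1}$ has singular values in $[1/2,3/2]$. Hence $G^{1/2}B$ has singular values in $[1/3,2]$. This proves the claim about $BB'$.

Put $T=B\hat E^{-1}B^{-1}$. Then
$$
Y=\Pi+NWYT,\qquad P\Pi'WYT=I,\qquad\|G^{1/2}T^pG^{-1/2}\|\le6(2/\lambda)^p. \tag{14}
$$
Let $\Gamma_p=\mathscr W\Pi T^p$. Its columns lie in the column space of $Q$. Iterating the first identity in (14) gives the convergent series
$$
Y=\Pi+\sum_{p\ge1}(NW)^p\mathscr D_\tau\Gamma_p. \tag{15}
$$

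*Step 2: control of $\Gamma_p$.* Let $\theta=\lambda/(4\chi)$ and $\Phi=\sup_{p\ge1}\theta^{p-1}\|\Gamma_p\|_*$. By (14), $\Phi$ is finite. We claim that
$$
\Phi\le6\bar\sigma,\qquad\|\Gamma_1-Q\|_*\le C\eta\bar\sigma. \tag{16}
$$

By (15), $WYT^p=\Gamma_p+\mathscr W\Delta_p$, where
$$
\Delta_p=\mathscr D_\tau W\Big[(\mathscr D-D)\Gamma_p+\sum_{s\ge1}(NW)^s\mathscr D_\tau\Gamma_{p+s}\Big].
$$
Multiply the second identity in (14) by $Q$ on the left and by $T^{p-1}$ on the right. Since $QP\Pi'\Gamma_p=\Gamma_p$ and $QP\Pi'\mathscr W=\mathscr WH$, we obtain
$$
QT^{p-1}=\Gamma_p+\mathscr WH\Delta_p.
$$

The vector $Hz$ lies in the column space of $\Pi$, and $\|\Pi x\|_\infty\le\|x\|\le\|\Pi x\|/\sqrt m$. Therefore
$$
\|\mathscr WHz\|_*\le h\|Hz\|/\sqrt m\le h\chi\|z\|/\sqrt n.
$$
By $\mathcal E$, (11) and $\beta h/\theta\le4\eta$, we have $\theta^{p-1}\|\Delta_p\|\le C\sqrt n\,(\sqrt\ell+\theta^{-1})\Phi$. With (8), this gives
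$$
\theta^{p-1}\|\Gamma_p-QT^{p-1}\|_*\le C\eta\Phi\qquad(p\ge1). \tag{17}
$$

For $p\ge2$, use (5) and split $\mathscr D_\tau=\mathscr D+\tau I$:
$$
QT^{p-1}=J\mathscr D_\tau\Gamma_{p-1}=J\mathscr D\Gamma_{p-1}+Q\,(QP)'(\tau\Gamma_{p-1}).
$$
For the first term, note that $\mathscr D^{1/2}J\mathscr D^{1/2}=S^{1/2}\mathscr L_\tau^+S^{1/2}$. This matrix has norm at most $1/\lambda$, and its row norms are at most $\chi/(\lambda\sqrt n)$. Hence $\|J\mathscr D\Gamma_{p-1}\|_*\le(\chi/\lambda)\|\Gamma_{p-1}\|_*$.

For the second term, $\|QP\|\le\|H\|/\sqrt m\le\chi/\sqrt n$. Since $\tau\mathscr W\preceq I$, (14) gives
$$
\tau\|\Gamma_{p-1}\|\le\sqrt\tau\,\|G^{1/2}T^{p-1}\|\le6(2/\lambda)^{p-1}\sqrt{\tau\|G\|}\le6(2/\lambda)^{p-1}\sqrt n.
$$
Combining the two terms,
$$
\theta^{p-1}\|QT^{p-1}\|_*\le\Phi/4+6\chi(2\chi)^{-(p-1)}\bar\sigma\le\Phi/4+3\bar\sigma.
$$
The final bound also holds for $p=1$. With (17), it gives $\Phi\le3\bar\sigma+(1/4+C\eta)\Phi$. This proves the first part of (16), and (17) with $p=1$ proves the second.

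*Step 3: conclusion.* By (15),
$$
Y-\Pi-NQ=(NW\mathscr D_\tau-N)\Gamma_1+N(\Gamma_1-Q)+\sum_{p\ge2}(NW)^p\mathscr D_\tau\Gamma_p.
$$
Use Lemma B.1, (16) and $\beta\nu/\theta\le4\eta$. Each of the three terms has $2\to\infty$ norm at most $C\eta\sqrt\ell\,\bar\sigma$.

Finally, apply the first bound in (9) to $g=Qx$, for $x$ in a $1/2$-net of the unit sphere. Since $\ell\|Qx\|_\infty\le\sqrt\ell\,\eta\bar\sigma$, this gives the bound on $NQ$. ∎

## C Proofs of the error bounds

### C.1 Proof of Lemma 5.2

Let $b_k'$ be the rows of $B$, and note that $\omega\ge1$. Consider a stage of SP at which a proper subset $\mathcal S$ of the labels has been assigned. Let $\bar b_k$ be the projection of $b_k$ onto the orthogonal complement of the selected vectors, and put $\mu=\max_k\|\bar b_k\|>0$. The number $\mu$ does not increase from one stage to the next.

Our induction hypothesis is that
$$
\|y_{i_s}-e_s\|_1\le\zeta\quad\text{and}\quad\|b_s\|\ge\mu/2\qquad(s\in\mathcal S).
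$$
The vector $B'y_{i_s}$ projects to zero, so $\|\bar b_s\|\le\zeta\mu$ for $s\in\mathcal S$.

We first show that
$$
\bar b_k'\bar b_l\le\Big(1-\frac1{32\omega}\Big)\mu^2\qquad(k\ne l). \tag{18}
$$
This is clear if one of the two vectors is shorter than $\mu/2$. Otherwise $k,l\notin\mathcal S$, and $\bar b_k-\bar b_l=B'x$ with $x=e_k-e_l-\sum_{s\in\mathcal S}t_sy_{i_s}$ for some vector $t$. There are two cases.

- If $\zeta\|t\|_1\le1/2$, then $|x(k)|\ge1/2$, while $\|b_k\|\ge\mu/2$.
- If $\zeta\|t\|_1>1/2$, then $\sum_{s\in\mathcal S}|x(s)|\ge(1-\zeta)\|t\|_1\ge\sqrt K$. Hence $\sum_{s\in\mathcal S}x(s)^2\ge1$.

In both cases $\sum_jx(j)^2\|b_j\|^2\ge\mu^2/16$. Thus $\|\bar b_k-\bar b_l\|^2\ge\mu^2/(16\omega)$, which implies (18).

By (I2), the next selected vector, with index $i$, has projected length at least $(1-\varepsilon)\mu$. Hence $\|\sum_k\pi_i(k)\bar b_k\|\ge(1-2\varepsilon)\mu$. Squaring and using (18) gives
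$$
1-4\varepsilon\le1-\frac{1-\|\pi_i\|^2}{32\omega}.
$$
So some $k$ has $\pi_i(k)\ge\|\pi_i\|^2\ge1-128\omega\varepsilon$, and then $\|y_i-e_k\|_1\le\zeta$. Also $\|\bar b_k\|\ge(1-\varepsilon-\zeta)\mu\ge\mu/2$. Thus $k\notin\mathcal S$ and $\|b_k\|\ge\mu/2$, which completes the induction.

Since $\zeta<1$, the matrix $Y(\hat{\mathcal I},:)$ is invertible. In (4) we have $\|z_i-y_i\|_1\le\zeta\|z_i\|_1$. This gives $\|z_i\|_1\le2$ and $\|z_i-\pi_i\|_1\le3\zeta<1$. Taking the positive part does not increase this distance, and normalizing at most doubles it. ∎

### C.2 Proofs of Theorem 5.3 and Corollary 5.4

Lemma 5.1 gives $\max_i\|y_i-\pi_i\|_1\le C\sqrt{K\ell}\,(\sigma+\eta\bar\sigma)$ and $\mathrm{diag}(BB')\preceq36\,\omega_\tau BB'$. The theorem follows from Lemma 5.2.

For the corollary, put $s=(m\rho\tilde\lambda^2)^{-1/2}$. From (2), (6) and $\|U\|_{2\to\infty}^2\le R/m$,
$$
\sigma\le\sqrt\rho\,\|Q\|\le\sqrt R\,s,\qquad\bar\sigma\le\sqrt{RK\kappa}\,s.
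$$
We also have $\lambda\ge m\rho\tilde\lambda/(\tau+\delta_{\max})$, $h^2\le\|S\|\|\mathscr W\|$, $\tilde\lambda\le\sqrt K$ and $\ell\le2K\log n$. Therefore
$$
\frac\nu\lambda\le\sqrt{RK\kappa}\,s+2RK^{3/2}s^2\log n,\qquad\frac\ell{\delta_{\min}}\le2K^{3/2}s^2\log n.
$$
Since $\chi^2\le RK\kappa$, these bounds give $\eta\le C\mathfrak b/\sqrt K$ when $\mathfrak b\le1$. Hence $\sigma+\eta\bar\sigma\le C\sqrt{R\kappa}\,s$ and
$$
\epsilon_\tau\le C(R\kappa)^{3/2}\sqrt{K\ell}\,s.
$$
In particular, $\sqrt K\epsilon_\tau\le C\mathfrak b$, so Theorem 5.3 applies. ∎

### C.3 Proof of Theorem 5.6

Put $t=r\sqrt{\log n}$. By Lemma 5.5, $\eta\le C(\nu/\lambda+t)\le C/M_0$ and $\epsilon_\tau\le Ct$. Part (a) follows from Theorem 5.3. Lemma 5.1 also gives
$$
\max_i\|y_i-\pi_i\|_1\le Ct,\qquad\max_i\|y_i-\pi_i-Q'N_i\|\le C\eta t. \tag{19}
$$
For part (b) we may assume that $n$ is large. Let $\mathcal M$ be the set of nodes in (B2), and write $\|x\|_Q=\|\mathscr D^{1/2}Qx\|/\sqrt n$.

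*Step 1: directions that survive the normalization.* For $i\in\mathcal M$, let $x_i$ maximize $\|x\|_Q$ over the unit vectors orthogonal to $\pi_i$. We show that $\|x_i\|_Q\ge cr$.

Let $\psi=P\Pi'\mathbf 1$ be the vector of expected degrees of pure nodes. Since $\mathbf 1=\mathscr W\Pi(\psi+\tau\mathbf 1)$, we have $Q\psi=\mathbf 1$. Hence $\|\psi\|_Q\le\sqrt{\delta_{\max}}$. Also $\pi_i'\psi\ge c_0\|\psi\|_1\ge c_0\delta_{\max}$.

Any unit vector $x$ can be written as $x^\perp+(\pi_i'x/\pi_i'\psi)\psi$, where $x^\perp$ is orthogonal to $\pi_i$ and $\|x^\perp\|\le1+1/c_0$. Thus
$$
r\le C\|x_i\|_Q+C\delta_{\max}^{-1/2}.
$$
Applying (7) and (2) to the largest coordinate of $x_i$ gives $\delta_{\max}^{-1/2}\le C\|x_i\|_Q$. This proves the claim.

*Step 2: independent moderate deviations.* Let $L=\lfloor n^{c_0/2}\rfloor$. The set $\mathcal M$ contains $L$ disjoint subsets of size $L$. Since $\sum_j\delta_j\|q_j\|^2\le Knr^2$, one of them, say $\mathcal M'$, satisfies
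$$
\sum_{j\in\mathcal M'}\delta_j\|q_j\|^2\le Knr^2/L.
$$
The variables $\xi_i=\sum_{j\notin\mathcal M'}N(i,j)\,q_j'x_i$, for $i\in\mathcal M'$, are independent of each other and of the edges inside $\mathcal M'$. By (2) and (B2), $\Omega(i,j)(1-\Omega(i,j))\ge c_0^2\delta_j/n$. Step 1 therefore gives $cr^2\le\mathrm{Var}\,\xi_i\le Cr^2$. Each summand of $\xi_i$ is bounded by $\bar\sigma/\sqrt{\delta_{\min}}\le Cr^2$.

We use Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1). Let $\xi$ be a sum of independent centred variables bounded by $a$, with total variance $v^2$. Then $\mathbb P(\xi>s)\ge e^{-s^2/v^2}$ whenever $s\ge Cv$ and $sa\le cv^2$.

For a small $c_1=c_1(c_0)$, each of the events $\{\xi_i>c_1t\}$ and $\{\xi_i<-c_1t\}$ thus has probability at least $n^{-c_0/4}$. Conditioning on the edges inside $\mathcal M'$, we obtain for any fixed numbers $s_i$
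$$
\mathbb P\Big(\max_{i\in\mathcal M'}|x_i'Q'N_i-s_i|\le c_1t\Big)\le\exp(-Ln^{-c_0/4}). \tag{20}
$$

*Step 3: all choices of corners.* Let $\mathcal F$ be the set of $K\times K$ matrices whose columns have $l_1$ norm at most 2 and sum at least $1/2$. For $F\in\mathcal F$ and a probability vector $p$, put $\phi_F(p)=Fp/(\mathbf 1'Fp)$. This map is $C$-Lipschitz in $(F,p)$.

Apply (20) with $s_i=x_i'\phi_F(\pi_i)$, for $F$ in a $1/n$-net of $\mathcal F$. The net has at most $n^C$ points, and $t\ge cn^{-1/2}$ by Lemma 5.5. Hence, with probability at least $1-Cn^{-4}$,
$$
\max_{i\in\mathcal M'}|x_i'Q'N_i-x_i'\phi_F(\pi_i)|\ge c_1t/2\qquad\text{for all }F\in\mathcal F. \tag{21}
$$

Take any $\hat{\mathcal I}$ for which the estimator is defined, ordered according to the best permutation. We may assume that $\mathrm{Err}<c_0$, since otherwise (b) is immediate. By (19), $F=Y(\hat{\mathcal I},:)'$ belongs to $\mathcal F$.

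For $i\in\mathcal M'$, all coordinates of $\hat\pi_i$ are positive, so (4) involves no truncation. Therefore $\phi_F(\hat\pi_i)=y_i/(\mathbf 1'y_i)$. Since $x_i'\pi_i=0$, (19) gives
$$
|x_i'\phi_F(\hat\pi_i)-x_i'Q'N_i|\le C(\eta+t)t.
$$
With (21) and the Lipschitz property, this yields
$$
c_1t/2\le C\,\mathrm{Err}+C(\eta+t)t.
$$
Taking $M_0$ large proves (b). ∎

### C.4 Proof of Theorem 5.7

If no $\tau$ is $20M$-admissible, there is nothing to prove. Otherwise Lemma 5.5 gives $\delta_{\min}\ge C\ell$, and we may work on $\mathcal E$. On this event, $\nu_\tau/3\le\hat\nu_\tau\le3\nu_\tau$ for all $\tau$. By a union bound, we may also assume the conclusion of Theorem 5.6(a) at all $M_0$-admissible grid points.

Let $\tau$ be $20M$-admissible, and let $\tau'$ be the largest grid point not exceeding $\tau$. The ratios $(\delta_j+\tau)/(\delta_j+\tau')$ all lie in an interval $[s,2s]$. We may take $s=\tau/(2\tau')$ if $\tau'$ is the last grid point, and $s=1$ otherwise.

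Consequently $\lambda_{\tau'}\ge s\lambda_\tau$ and $\nu_{\tau'}\le2s\nu_\tau$, so $\lambda_{\tau'}\ge10M\nu_{\tau'}$. By (10), for large $M_1$,
$$
|\lambda_K(L_{\tau'})|\ge3M\nu_{\tau'}\ge M\hat\nu_{\tau'}.
$$
Thus $\tau'$ passes the test in Algorithm 2, and $\hat\tau\le\tau$. Lemma 3.1 gives $r_{\hat\tau}\le r_\tau$.

Since $\hat\tau$ passes the test, (10) also gives $\lambda_{\hat\tau}\ge M\nu_{\hat\tau}/12$. Hence $\hat\tau$ is $M_0$-admissible once $M_1\ge12M_0$. We conclude that
$$
\mathrm{Err}(\hat\Pi_{\hat\tau})\le Cr_{\hat\tau}\sqrt{\log n}\le Cr_\tau\sqrt{\log n}.
$$
The events used do not depend on $\tau$, so we may take the infimum. ∎

## D Proofs for the examples

### D.1 Example 1

Conditions (B1) and (B2) hold with $c_0=1/3$. Nodes of type $(0,1)$ have expected degree of order $b$, and the others have expected degree of order $a$. Direct inversion shows that $G^{-1}$ and $P^{-1}$ have negative off-diagonal entries. Entry by entry, their absolute values are of order
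$$
\frac1n\begin{pmatrix}a+\tau&b+\tau\\b+\tau&b+\tau\end{pmatrix}\qquad\text{and}\qquad n\begin{pmatrix}1/a&1/a\\1/a&1/b\end{pmatrix}.
$$
There is no cancellation in $G^{-1}P^{-1}$, so both of its rows have norm of order $(b+\tau)/b$. Substituting in (3),
$$
r_\tau\asymp\frac1{\sqrt b}+\frac{\sqrt a}{a+\tau}\cdot\frac{b+\tau}b\asymp\frac1{\sqrt b}+\frac{\min(\tau,a)}{b\sqrt a}.
$$
In the order $\preceq$, the matrix $nP$ is comparable to $\mathrm{diag}(a,b)$, and $G/n$ is comparable to $\mathrm{diag}(1/(a+\tau),1/(b+\tau))$. Hence
$$
\lambda_\tau\asymp\frac b{b+\tau},\qquad\nu_\tau\asymp\frac{\sqrt a}{a+\tau}+\frac{\sqrt b}{b+\tau}.
$$
Thus $\nu_\tau/\lambda_\tau\asymp r_\tau$, and $\tau$ is admissible whenever $r_\tau\sqrt{\log n}$ is small. Theorems 5.6 and 5.7 give the claims. ∎

### D.2 Example 2

Condition (B1) holds, and $Q_\tau=(3/n)\Pi P^{-1}$. Hence $r_\tau^2\asymp1/(a\gamma^2)+1/b\asymp n^{-1/5}$. For $b\le\tau\le a$, we have $\lambda_\tau\asymp\min(\gamma,b/\tau)$ and $\nu_\tau\asymp a^{-1/2}+\sqrt b/\tau$. Therefore
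$$
\nu_\tau/\lambda_\tau\asymp n^{-1/10}+n^{3/10}/\tau+\tau/n^{3/5}.
$$
Theorems 5.6(a) and 5.7 give the upper bounds.

For the failures, work on $\mathcal E$. The matrix $L_\tau$ is block diagonal, with a block $L^{(a)}$ on the first two communities and a block $L^{(b)}$ on the third. For $s\in\{a,b\}$, the degree bounds in $\mathcal E$ give
$$
\|L^{(s)}\|\le\frac{Cs}{s+\tau},\qquad\sum_k\lambda_k(L^{(s)})^2=\sum_{i,j}L^{(s)}(i,j)^2\ge\frac{cns}{(s+\tau)^2}.
$$
Since $s=o(n)$, it follows that $|\lambda_3(L^{(s)})|\ge c\sqrt s/(s+\tau)$. The argument for (10), applied to the first block, gives
$$
|\lambda_2(L^{(a)})|\le C\frac{a\gamma+\sqrt a}{a+\tau}\le C\gamma.
$$

If $\tau\le cn^{3/10}$, then $|\lambda_3(L^{(b)})|>|\lambda_2(L^{(a)})|$. On the first block, each of the three leading eigenvectors is then a multiple of the nonnegative Perron vector of $L^{(a)}$. So either the estimator is undefined, or all nodes of the first two communities receive the same estimate. In both cases $\mathrm{Err}\ge1$.

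If $\tau\ge Cn^{3/5}$, then $|\lambda_3(L^{(a)})|>\|L^{(b)}\|$. The rows of $\hat V$ vanish on the third community, so the estimator is undefined. ∎
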